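# Group-Marginalized Advantages Cost $G$, $G^{3/2}$, or $G^2$ Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-Marginalized Advantage Estimation (GMAE) estimates the reward distributions of $G$ responses from one shared pool of rollouts. It then averages the normalized advantage over independent draws from these distributions. Its existing guarantee covers the distributions, whereas the policy update uses the advantages. We ask how large the pool must be for the advantages to be accurate, and we answer up to constant factors. For root-mean-square error $\epsilon$, the three instantiations of GMAE (standard voting, teacher voting, and best-in-context ranking) need $\Theta(G/\epsilon^2)$, $\Theta(G^{3/2}/\epsilon^2)$, and $\Theta(G^2/\epsilon^2)$ rollouts in the worst case. GMAE attains these rates, and no estimator improves on them. No rule needs more than $O(G^2/\epsilon^2)$, even with continuous, unbounded rewards. With binary rewards, a linear pool still gives a positively aligned advantage. With three reward values, even its sign can require a quadratic pool.

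## 1 Introduction

Self-rewarding reinforcement learning (RL) trains a language model without labels. Each response is scored against a reference built from other rollouts. The reference may be a majority vote (Zuo et al., 2026), a teacher's vote (Zhang et al., 2026), or the answer preferred under self-reflection (Wu et al., 2026). The reward therefore depends on a random *group context*.

Wang et al. (2026a) proposed GMAE to average this randomness out. Its first step estimates each response's reward distribution from a shared pool of $n$ rollouts. Its second step computes the expected normalized advantage under the *product* of these distributions. They prove that the first step has total variation error $O(\sqrt{|\mathcal V|G/n})$, where $\mathcal V$ is the set of reward values. This suggests that the pool should grow linearly in $G$ and that rewards should take few values.

The second step changes both conclusions. A rare context can alter all $G$ rewards at once. The product distribution replaces this single event by $G$ independent events, and any one of them can change the normalizer of the whole group. *A response too rare to appear in the pool can thus have a constant effect on the quantity that GMAE estimates.*

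We determine the size of this effect for a pool of $n$ rollouts:

| Rule | Worst-case mean squared error of the advantages |
|---|---|
| Standard voting (GMAE$_0$) | $\Theta(G/n)$ |
| Teacher voting (GMAE$_{\rm CR}$) | $\Theta(\min\{1,G^{3/2}/n\})$ |
| Best-in-context ranking (GMAE$_{\rm SR}$) | $\Theta(\min\{1,G^2/n\})$ |
| Worst real-valued rule | $\Theta(\min\{1,G^2/n\})$ |

Each upper bound is for GMAE itself, and each lower bound holds for every estimator. For comparison, summing the bound of Wang et al. over the responses gives $O(|\mathcal V|G^3/n)$. Adapting the Hellinger argument of Guo et al. (2021) gives $O(|\mathcal V|G^2/n)$. Neither covers continuous rewards or separates the three rules.

## 2 Preliminaries: GMAE and Its Estimation Risk

Fix a prompt, a group size $G\ge2$, and a pool size $n=G+G'\ge G$. The pool $Y_1,\dots,Y_n$ is i.i.d. from a policy $\pi$. Its first $G$ members form the *main group*. We write $\lesssim$ and $\asymp$ for bounds up to absolute constants, and $G_0$ for a large absolute constant.

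**Rules.** A rule assigns a reward law $R(y,H)$ on $\mathbb R$ to a response $y$ and an unordered context $H$ of $G-1$ responses. Deterministic rewards are point masses. The ideal reward distribution is
$$P_i=\mathbb E_{H\sim\pi^{\otimes(G-1)}}R(Y_i,H).$$
Its estimate $\widehat P_i$ averages $R(Y_i,H)$ over all $(G-1)$-subsets $H$ of the other $n-1$ pool members. Section 5.2 treats the use of fewer subsets.

**Advantages.** Let $\Pi$ subtract the coordinate mean in $\mathbb R^G$. Put $u(v)=\Pi v/\|\Pi v\|$, with $u(v)=0$ if $\Pi v=0$. The GRPO advantage vector (Shao et al., 2024) is $\sqrt G\,u(v)$. Define
$$a(P)=\mathbb E_{v\sim P_1\otimes\cdots\otimes P_G}\,u(v),\qquad a=a(P),\qquad \hat a=a(\widehat P).$$
The ideal advantages are $A=\sqrt G\,a$. Before its batch-level calibration, GMAE outputs $\widehat A=\sqrt G\,\hat a$. Its *risk* is
$$\mathbb E\|\hat a-a\|^2=\mathbb E\,\frac1G\sum_{i=1}^G(\widehat A_i-A_i)^2\le4 .$$
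The *minimax risk* of a rule is the smallest worst-case risk over policies that any estimator of $a$ can achieve. Estimators know the rule and see all sampled responses.

## 3 On the Limitation of Reward-Level Guarantees

Consider three ranked answers $\mathsf A\succ\mathsf B\succ\mathsf C$, and reward a response when nothing in its context outranks it. Let $\pi(\mathsf A)=G^{-2}$ and $\pi(\mathsf C)=G^{-1}$. With probability about $1/e$, the main group has one $\mathsf C$ and $G-1$ copies of $\mathsf B$.

A pool of size $o(G^2)$ rarely contains $\mathsf A$. GMAE then concludes that every $\mathsf B$ is always rewarded, and returns $\|\hat a\|=1$. Each estimated reward distribution is within $1/G$ of the truth in total variation. Under the ideal product distribution, however, about $N\sim\mathrm{Poisson}(1)$ copies of $\mathsf B$ lose their reward. Hence
$$\|a\|\to\mathbb E(1+N)^{-1/2}\approx0.77 .$$
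*The reward error tends to zero while the advantage error stays constant.*

The effect is already present at the default $G=G'=16$ of Wang et al. Given this main group, about 94% of pools miss $\mathsf A$. The reward distributions are then off by about $0.057$. Equation (6) gives $\|a\|\approx0.78$, so every advantage is 28% too large in magnitude.

## 4 Pool Complexity of GMAE

### 4.1 Core Bounds

**Main Result I: A quadratic pool always suffices.**

**Theorem 1.** *For every real-valued rule and every policy, $\mathbb E\|\hat a-a\|^2\lesssim G^2/n$.*

No support, boundedness, or moment assumption is needed. The proof (Appendix A) uses the geometry of normalization. When one reward varies, $u(v)$ moves along a half circle, and only a few rewards can be far along their half circles at once. This makes $a(P)$ stable under *relative* errors in tail probabilities, with a constant independent of $G$.

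**Main Result II: Dispersion controls the binary case.** For rewards in $\{0,1\}$, let $\varphi(y,H)$ be the probability of reward 1. Define the total reward of a sampled group and its *dispersion* $D$ by
$$T=\sum_{j=1}^G\varphi\big(Y_j,\{Y_l\}_{l\le G,\,l\ne j}\big),\qquad W=1+\min\{\mathbb ET,\,G-\mathbb ET\},\qquad D=\frac{\operatorname{Var}T}{W^2}\le G .$$

**Theorem 2.** *For every binary rule and every policy, $\mathbb E\|\hat a-a\|^2\lesssim(1+D)\,G/n$.*

*Conversely, let $G\ge G_0$ and let $1\le k\le G/200$ be an integer. There are a binary rule and two policies, both with $D\le8G/k$, such that every estimator has risk $\gtrsim\min\{1,G^2/(kn)\}$ under one of them.*

The dependence on $D$ is therefore sharp from the linear regime to the quadratic one. The proofs are in Appendices B.2 and C.

### 4.2 Instantiating the Bounds with Self-Rewarding Rules

We model the three binary instantiations of Wang et al. as follows. The answer set is countably infinite, and voting ties are broken uniformly at random.

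**GMAE$_0$: Standard Voting.** A response is rewarded if its answer wins the plurality vote in $\{y\}\cup H$.

**GMAE$_{\rm CR}$: Teacher Voting.** A response is rewarded if its answer wins the plurality vote among $G$ teacher responses. Here the contexts are the $G$-subsets of a separate pool of $n$ teacher responses. The worst case ranges over all pairs of teacher and student policies.

**GMAE$_{\rm SR}$: Best-in-Context Ranking.** A response is rewarded if no answer in $H$ outranks its answer. We take the judge to be consistent, so that the ranking is fixed.

**Theorem 3.** *Let $n\ge G\ge G_0$. For these three rules, the worst-case risk of GMAE and the minimax risk are both of order*
$$\frac Gn,\qquad \min\Big\{1,\frac{G^{3/2}}n\Big\},\qquad \min\Big\{1,\frac{G^2}n\Big\},$$
*respectively.*

Each exponent has a simple source. Under standard voting, $T$ is the largest answer count, which concentrates. For the other two rules, the damaging events have probability about $1/G$ per context. Under ranking, one appearance of a rare answer changes the reference, so answers of probability $G^{-2}$ matter. Under teacher voting, a rare answer must appear twice to win outright, so answers of probability $G^{-3/2}$ matter.

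The upper bounds follow from Appendix B.3, Appendix B.4, and Theorem 1. The lower bounds are in Appendix C.

## 5 Extended Analysis

### 5.1 Can Scale Calibration Repair the Error?

GMAE finally multiplies the advantages by a positive factor. The error in Section 3 is one of scale, so we also ask when the *direction* can be wrong.

**Theorem 4.** *(i) For every binary rule as in Section 2, every policy, and every $s>0$,*
$$\Pr\big(\|a\|\ge s,\ \langle\hat a,a\rangle\le0\big)\lesssim \frac{G}{ns^2}.$$
*(ii) There are a rule with rewards in $\{0,1,3\}$ and a constant $s>0$ with the following property. If $G\to\infty$ and $n=o(G^2)$, then for every estimator $\tilde a$, some policy has*
$$\Pr\big(\|a\|\ge s,\ \langle\tilde a,a\rangle\le0\big)\ge\frac1{2e}-o(1).$$

The proof is in Appendix D.1. This supports the choice of binary rewards by Wang et al., for a new reason. A third reward value leaves the worst-case risk rate unchanged, but it permits errors that no positive rescaling can fix.

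### 5.2 Number of Evaluated Contexts

**Proposition 5.** *Suppose each main response uses $K$ distinct contexts, chosen uniformly and independently of the other responses' choices. The resulting estimate $\hat a_K$ satisfies*
$$\mathbb E\|\hat a_K-a\|^2\le\mathbb E\|\hat a-a\|^2+2/K .$$

The proof is in Appendix D.2. At the source's $K=10^4$, this subsampling adds at most $2\cdot10^{-4}$ to the risk, for any $G$. The proposition does not cover reusing one list of contexts for all responses, as their teacher algorithm does.

### 5.3 The Role of Independence

Suppose all responses share one random context, so that the target becomes
$$\mathbb E_H\,a\big(R(Y_1,H),\dots,R(Y_G,H)\big).$$
For $G'\ge G-1$, average over the contexts in the auxiliary pool. Given the main group, this is a U-statistic whose kernel has norm at most 1. By fact (H1) below, its risk is at most $(G-1)/G'$ for every rule. The extra factor $G$ in Theorem 1 is thus the price of drawing the rewards independently.

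## 6 Related Work

**Estimation under Product Distributions.** The closest precedent is Lee et al. (2019), who estimate a scalar product of many expectations from one shared sample. Their estimator needs linearly many samples when the factors are generated by the model, and quadratically many when the factors are identical. The gap between our voting and worst-case rates has the same origin. Our target is a normalized vector, and our lower bounds hold for all estimators.

Guo et al. (2021) analyze products of empirical marginals. Their general bound grows with the support size. Their support-free bound assumes a monotonicity property and loses logarithms. Controlling distribution functions more tightly in the tails, as we do, is familiar from that literature. Kuntz et al. (2021) and Holzman et al. (2026) also study empirical product estimators.

**Theory of Group-Relative RL.** Zhou et al. (2026) analyze the GRPO gradient as a U-statistic. Li et al. (2026) show that one reward outlier can erase the contrast among the other advantages, which is also the mechanism in our hard instances. Wang et al. (2026b) separate population bias from sampling error in majority votes. These works do not address the estimation of marginalized advantages. Hoeffding's block representation was already applied to the shared pool by Wang et al. (2026a).

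## 7 Conclusion

GMAE uses its pool at the optimal worst-case rate. The pool it needs grows as $G$, $G^{3/2}$, or $G^2$ according to the rule, and never faster than $G^2$. These results concern estimation for one prompt, with unoptimized constants. They make no claim about benchmark accuracy or about how often hard prompts occur in training.

## Appendix A: Theory for Real-Valued Rewards

Write $\rho=G/n$. We use three facts from Hoeffding (1948, 1963).

- **(H1)** A U-statistic of order $m$ on $N$ samples has variance $\sum_{k\ge1}\sigma_k^2\binom mk/\binom Nk$. Here the $\sigma_k^2\ge0$ sum to the variance of the kernel $\psi$, and $\sigma_1^2=m\operatorname{Var}\mathbb E[\psi\mid\text{first argument}]$. In particular, its variance is at most $(m/N)\operatorname{Var}\psi$.
- **(H2)** The statistic is an average, over permutations of the sample, of means over $\lfloor N/m\rfloor$ disjoint blocks.
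- **(H3)** Let $X$ be a sum of $[0,1]$-valued variables, independent or sampled without replacement. Then $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. Hence $\mathbb E(1+X)^{-r}\lesssim(1+\mathbb EX)^{-r}$ for $0<r\le2$.

For the Bernstein, Efron–Stein, and Pinsker inequalities, see Boucheron et al. (2013).

### A.1 Stability of the Marginalized Advantage

**Lemma A.** *Let $0<\varepsilon\le1/2$ and $d_j\ge0$. Suppose that $|Q_j(I)-P_j(I)|\le\varepsilon P_j(I)+d_j$ for all $j$ and all half-lines $I$. Then*
$$\|a(Q)-a(P)\|\le8\varepsilon+10\sum_jd_j .$$

*Proof.* Put $\Delta_j=Q_j-P_j$, $d=\sum_jd_j$, and $P^s_j=P_j+s\Delta_j$ for $s\in[0,1]$. Since $P_j^s(I)\ge P_j(I)/2-d_j$, we have
$$|\Delta_j(I)|\le2\varepsilon P_j^s(I)+2d_j. \tag{1}$$
The map $a$ is affine in each marginal. With expectations taken under $\bigotimes_jP^s_j$,
$$\frac{d}{ds}a(P^s)=\sum_j\mathbb E\int u(x,v_{-j})\,\Delta_j(dx).$$

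Fix $j$ and $v_{-j}$, and let $\bar v$ be the mean of $v_{-j}$. Let $z$ have entries $v_l-\bar v$ for $l\ne j$, and $0$ at $j$. When $v_j=x$, we have $\Pi v=z+(x-\bar v)\Pi e_j$, and the two terms are orthogonal. Set $f_j=\Pi e_j/\|\Pi e_j\|$. Set $o_j=z/\|z\|$, or $o_j=0$ if $z=0$. Then
$$u(v)=\xi_jf_j+\sqrt{1-\xi_j^2}\;o_j,\qquad \xi_j=\langle u(v),f_j\rangle=\sqrt{\tfrac G{G-1}}\,u_j(v).$$
The vector $o_j$ does not depend on $x$, and $\xi_j\in[-1,1]$ is nondecreasing in $x$. Also $\sum_j\xi_j^2\le2$ for every $v$.

The sets $\{\xi_j>t\}$ and $\{\xi_j<-t\}$ are half-lines in $x$. Integrate (1) over level sets, using $\Delta_j(\mathbb R)=0$ and $1-\sqrt{1-\xi^2}\le\xi^2$. This gives
$$\Big|\int\xi_j\,d\Delta_j\Big|\le2\varepsilon\int|\xi_j|\,dP_j^s+4d_j,\qquad
\Big|\int\sqrt{1-\xi_j^2}\,d\Delta_j\Big|\le2\varepsilon\int\xi_j^2\,dP^s_j+4d_j .$$
After averaging over $v_{-j}$, the $o_j$ terms have total norm at most $4\varepsilon+4d$. The $f_j$ are fixed vectors with $\|\sum_jb_jf_j\|\le\sqrt2\|b\|$. Their terms therefore have total norm at most $\sqrt2\,(2\sqrt2\,\varepsilon+4d)$. Add the two bounds and integrate over $s$. ∎

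### A.2 Proof of Theorem 1

Let $q=\lfloor(n-1)/(G-1)\rfloor\ge n/(2G)$. If $q<4G$, the claim is trivial. Otherwise set $\varepsilon=\sqrt{G/q}\le1/2$ and
$$d_j=\sup_I\big(|\widehat P_j(I)-P_j(I)|-\varepsilon P_j(I)\big)\ge0 .$$
We show that $\|d_j\|_{L^2}\lesssim1/(q\varepsilon)$.

Condition on $Y_j$. The quantity $d_j^2$ is convex in $\widehat P_j$. By (H2) and Jensen's inequality, we may replace $\widehat P_j$ by the empirical law of $q$ i.i.d. draws from $P_j$. By passing to complements, we may restrict to $P_j(I)\le1/2$. For each orientation of half-lines, the quantile transform bounds the supremum by
$$d_*=\sup_{0\le t\le1/2}\big(|F(t)-t|-\varepsilon t\big),$$
where $F$ is the empirical distribution function of $q$ uniform variables.

The process $(F(t)-t)/(1-t)$ is a martingale. At time $\tau\le1/2$, it is a mean of $q$ centered variables bounded by 1, each with variance at most $2\tau$. Bernstein's inequality in Doob's maximal form gives
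$$\Pr\Big(\sup_{t\le\tau}|F(t)-t|\ge y\Big)\le2\exp\Big(-\frac{qy^2}{4\tau+2y/3}\Big).$$
Suppose $d_*>x$. Then for some integer $k\ge1$, we have $|F(t)-t|>kx$ at some $t\le\min\{1/2,kx/\varepsilon\}$. Hence
$$\Pr(d_*>x)\le\sum_{k\ge1}2e^{-kq\varepsilon x/5}=\frac2{e^{q\varepsilon x/5}-1}.$$
Integrating against $2x\,dx$ gives $\mathbb Ed_*^2\lesssim(q\varepsilon)^{-2}$, as required.

Lemma A and Minkowski's inequality now give
$$\big(\mathbb E\|\hat a-a\|^2\big)^{1/2}\lesssim\varepsilon+\frac G{q\varepsilon}\lesssim\frac G{\sqrt n}.\qquad∎$$

## Appendix B: Theory for Binary Rewards

Identify Bernoulli laws with their means $p\in[0,1]^G$. Let $S=\sum_jv_j$, and let $S_{-i}$ and $S_{-ij}$ omit the indicated terms. Define
$$w=1+\min\Big\{\sum_jp_j,\sum_j(1-p_j)\Big\},\qquad h(k)=\sqrt{\frac1k+\frac1{G-k}}\quad(1\le k<G).$$
Extend $h$ by $h(k)=h(G-1)$ for $k\ge G$, and write $\nabla h(k)=h(k+1)-h(k)$. Since $u(v)=h(S)\Pi v$ when $S\ge1$,
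$$a(p)=\Pi b,\quad b_i=p_i\,\mathbb Eh(1+S_{-i}),\qquad a_i-a_j=(p_i-p_j)\,\mathbb Eh(1+S_{-ij}). \tag{2}$$

Let $k\ge1$ be a random integer with $|k-S|\le2$, and put $\omega=1+\min\{S,G-S\}$. The formula for $h$ gives $h(k)\lesssim\omega^{-1/2}$ and $|\nabla h(k)|\lesssim\omega^{-3/2}$. By (H3), applied to $S$ and to $G-S$,
$$\mathbb Eh(k)\lesssim w^{-1/2},\qquad\mathbb E|\nabla h(k)|\lesssim w^{-3/2}. \tag{3}$$

### B.1 A Sharper Stability Bound

**Lemma B.** *For $p,\,p+\delta\in[0,1]^G$ and $w=w(p)$,*
$$\|a(p+\delta)-a(p)\|^2\lesssim\frac{\|\delta\|^2}w+\frac{(\sum_j\delta_j)^2}{w^2}.$$

*Proof.* We may assume $|\sum_j\delta_j|\le w/2$, since the left side is at most 4. We may also assume $\sum_jp_j\le G/2$, since $a(\mathbf 1-p)=-a(p)$. Every point $p'$ of the segment from $p$ to $p+\delta$ then has $w(p')\ge w/2$ and $\|p'\|^2\le3w/2$.

At $p'$, the derivative of $b_i$ in direction $\delta$ is
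$$\dot b_i=\delta_i\,\mathbb Eh(1+S_{-i})+p_i'\sum_{j\ne i}\delta_j\,\mathbb E\nabla h(1+S_{-ij}).$$
Conditioning on $v_j$ and using (3),
$$\mathbb E\nabla h(1+S_{-ij})=\mathbb E\nabla h(1+S_{-i})+O(p'_jw^{-3/2}).$$
The first term on the right does not depend on $j$. Therefore
$$|\dot b_i|\lesssim|\delta_i|\,w^{-1/2}+p'_i\,w^{-3/2}\Big(\Big|\sum_j\delta_j\Big|+\|p'\|\,\|\delta\|\Big).$$
Take Euclidean norms and integrate along the segment. ∎

### B.2 Upper Bound in Theorem 2

Assume $n\ge2G$, since the claim is otherwise trivial. Define $p_i$, $\hat p_i$, and $\delta_i=\hat p_i-p_i$ for all $n$ pool members. Let $\mu=\mathbb Ep_1$ and $\mu_*=\min\{\mu,1-\mu\}$, so that $W=1+G\mu_*$.

**Pool averages.** Put $V=\rho\sum_{i\le n}\delta_i^2$ and $Z=\rho\sum_{i\le n}\delta_i$. By (H1), $\mathbb E[\delta_i^2\mid Y_i]\le\rho\,p_i(1-p_i)$. Also, $Z$ is a U-statistic of order $G$ with the centered kernel $T-\sum_{j\le G}p_j$. Thus
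$$\mathbb EV\le\rho W,\qquad\mathbb EZ^2\le2\rho\,(\operatorname{Var}T+W). \tag{4}$$

**The normalizer.** By exchangeability, we may take the main group to be a uniformly random $G$-subset $J$ of the pool. Split it at random into $J_1,J_2$ of sizes $g_1=\lceil G/2\rceil$ and $g_2=\lfloor G/2\rfloor$. Define $w_r$ like $w$, with the sums restricted to $J_r$. Then $w\ge w_r$.

Call the pool *good* if $W\le2$ or $|n^{-1}\sum_ip_i-\mu|\le\mu_*/2$. If $W>2$, Chebyshev's inequality bounds the probability of a bad pool by $4/(n\mu_*)\le4\rho$. Bad pools therefore contribute $O(\rho)$ to the risk. On a good pool, $g_r\ge G/3$ and (H3) give
$$\mathbb E[w_r^{-1}\mid\text{pool}]\lesssim W^{-1},\qquad\mathbb E[w_r^{-2}\mid\text{pool}]\lesssim W^{-2}.$$

**Decoupling.** Let $\kappa_1=g_1/(n-g_2)$ and $\kappa_2=g_2/(n-g_1)$. Both are at most $\rho\le1/2$. Put
$$X_r=\sum_{j\in J_r}(\delta_j-Z/G),\qquad X_1'=X_1+\kappa_1X_2,\qquad X_2'=X_2+\kappa_2X_1 .$$
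Then $|X_1|+|X_2|\le2(|X_1'|+|X_2'|)$.

Given the pool and $J_2$, the set $J_1$ is a uniform sample from the remaining members. Under this conditioning, $X_1'$ is centered with variance at most $V$, and $\sum_{J_1}\delta_j^2$ has mean at most $V$. The same holds with the indices swapped.

Use $w\ge w_2$ for the terms with index 1, and $w\ge w_1$ for those with index 2. Since $\sum_J\delta_j=Z+X_1+X_2$, on good pools we obtain
$$\mathbb E\Big[\frac{\sum_J\delta_j^2}w\,\Big|\,\text{pool}\Big]\lesssim\frac VW,\qquad
\mathbb E\Big[\frac{(\sum_J\delta_j)^2}{w^2}\,\Big|\,\text{pool}\Big]\lesssim\frac{Z^2+V}{W^2}. \tag{5}$$
Lemma B, (4), and (5) give risk $\lesssim\rho(1+D)$. ∎

### B.3 Upper Bound for Standard Voting

Here $T$ is the largest answer count. Let $T_i$ be the largest count after deleting response $i$. Then $T-T_i=1$ if $i$ belongs to a unique largest class, and $T-T_i=0$ otherwise. In a tie, $G\le2(G-T)$. Therefore
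$$\sum_i(T-T_i)^2\le T,\qquad\sum_i(T-T_i-1)^2\le2(G-T).$$
By the Efron–Stein inequality, $\operatorname{Var}T$ is at most the expectation of either sum. Hence $\operatorname{Var}T\le2W$ and $D\le2$. Theorem 2 gives risk $\lesssim G/n$. ∎

### B.4 Upper Bound for Teacher Voting

Let $\nu$ be the teacher's answer law, and fix an answer $\mathsf B$. Let $\varphi(H)$ be the probability that $\mathsf B$ wins among the $G$ votes $H$. Choose $\psi\in\{\varphi,1-\varphi\}$ with $t=\mathbb E\psi\le1/2$. If $t=0$, this win probability is estimated without error, so assume $t>0$. Write $g(x)=\mathbb E[\psi\mid\text{the first vote is }x]$.

**Step 1: $g\lesssim\sqrt t+1/G$.** Let $N_x$ count the votes for $x$. We have $\mathbb E[N_x^2;N_x\ge2]\le2\,\mathbb EN_x(N_x-1)\le2G^2\nu_x^2$. By symmetry and Cauchy–Schwarz, the event $N_x\ge2$ contributes to $g(x)$ the amount
$$\frac{\mathbb E[\psi N_x;\,N_x\ge2]}{G\nu_x}\le\sqrt{2t}.$$

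Suppose $\psi=\varphi$. Then $g(x)\le g(\mathsf B)$, and $\varphi\le1/G$ when $N_{\mathsf B}=1$. So $g\le\sqrt{2t}+1/G$.

Suppose $\psi=1-\varphi$. Then $g(\mathsf B)\le t$. Let $g_*$ be the mean of $\psi$ when the first vote is a new answer that matches no other. For $x\ne\mathsf B$, replacing that vote by $x$ cannot help $\mathsf B$, and changes nothing if $N_x=1$. Hence
$$g_*\le g(x)\le g_*+\sqrt{2t},\qquad (1-\nu_{\mathsf B})\,g_*\le t .$$
If $\nu_{\mathsf B}\le3/4$, this gives $g\le4t+\sqrt{2t}$. Otherwise $g\le\Pr(\mathrm{Bin}(G-1,3/4)\le G/2)\lesssim1/G$.

**Step 2: The first-order variance.** By Step 1, choose $\Lambda\asymp\sqrt t+1/G$ with $g\le\Lambda$ and $\Lambda\ge3\sqrt t$. Let $\Phi(x)=x\log x-x+1$. Relative entropy to a product measure is at least the sum of the marginal relative entropies. For the density $\psi/t\le1/t$, this says
$$G\,\mathbb E\Phi(g/t)\le\log(1/t).$$
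The ratio $\Phi(x)/(x-1)^2=\int_0^1\frac{1-s}{1+s(x-1)}\,ds$ decreases in $x$. At $x=\Lambda/t\ge3t^{-1/2}$, we have $\Phi(x)\ge\frac x2\log(1/t)$. It follows that
$$G\operatorname{Var}g\le t^2\,\frac{2\Lambda/t}{\log(1/t)}\;G\,\mathbb E\Phi(g/t)\le2\Lambda t\lesssim t^{3/2}+\frac tG .$$

**Step 3: Summation.** Condition on the main group, and put $t_j=\min\{p_j,1-p_j\}$, so that $\sum_jt_j\le w$. By (H1) and Step 2,
$$\mathbb E\delta_j^2\le\rho t_j,\qquad\mathbb E\delta_j^2\lesssim\rho\,(t_j^{3/2}+t_j/G)+\rho^2t_j .$$
Hölder's inequality gives $\sum_jt_j^{3/4}\le G^{1/4}w^{3/4}$ and $\sum_j\sqrt{t_j}\le\sqrt{Gw}$. By Minkowski's inequality,
$$\mathbb E\Big(\sum_j\delta_j\Big)^2\lesssim\rho\sqrt G\,w^{3/2}+\rho^2Gw .$$
Lemma B bounds the risk by $O(\rho\sqrt G+\rho^2G)$. Since the risk is at most 4, it is $O(\min\{1,G^{3/2}/n\})$. ∎

## Appendix C: Lower Bounds

**The two-point method.** We use Le Cam's argument. Take two laws for the pool's responses with $n\chi^2(\pi_1\|\pi_0)\le1/25$. By Pinsker's inequality, the laws of the data are within $0.15$ in total variation. Suppose the two targets differ by at least $\Delta$ on an event of probability at least $0.35$ under $\pi_0$. On that event, the two squared errors of any estimate sum to at least $\Delta^2/2$. Integrating against the minimum of the two laws shows that one risk is at least $\Delta^2/20$.

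**Two-class groups.** Suppose $\ell$ main responses have reward probability $\alpha$ and the others have $\beta$, where $0<\ell<G$. By (2), $a=\Psi f$. Here the unit vector $f$ depends only on the partition, and
$$\Psi=\sqrt{\ell(G-\ell)/G}\;(\alpha-\beta)\;\mathbb Eh(1+S'). \tag{6}$$
The sum $S'$ omits one member of each class.

**Lemma C.** *Let $G\ge G_0$, $1\le k\le G/200$, $k\le\ell\le10k$, $\alpha\ge1/20$, and $\beta\le2k/G$. Then $-\partial\Psi/\partial\beta\gtrsim G/k$.*

*Proof.* We have $\partial_\beta\mathbb Eh(1+S')=(G-\ell-1)\,\mathbb E\nabla h(1+S'')$, where $S''$ omits one more member of the second class. The variable $1+S''$ is stochastically at most $10k+\mathrm{Bin}(G,2k/G)$. It is therefore at most $14k\le G/4$ with probability at least $1/2$. It exceeds $(G-1)/2$ with probability $e^{-\Omega(G)}$.

The identity
$$h(j)^2-h(j+1)^2=\frac1{j(j+1)}-\frac1{(G-j)(G-j-1)}$$
shows that $\nabla h(j)\le0$ for $j\le(G-1)/2$, and that $-\nabla h(j)\gtrsim j^{-3/2}$ for $j\le G/4$. Also $|\nabla h|\le2$ everywhere. Hence $-\mathbb E\nabla h(1+S'')\gtrsim k^{-3/2}$ for $G\ge G_0$. The factor $\alpha-\beta$ is at least $1/25$ and decreases in $\beta$. So $-\partial_\beta\Psi\gtrsim\sqrt k\cdot Gk^{-3/2}$. ∎

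### C.1 Best-in-Context Ranking and the Converse in Theorem 2

Let $\mathsf A\succ\mathsf B\succ\mathsf C$ have probabilities $\gamma$, $1-\gamma-k/G$, and $k/G$. Take
$$\gamma_0=k/G^2,\qquad\gamma_1=(1+\eta)\gamma_0,\qquad\eta=\tfrac1{10}\min\{1,G/\sqrt{kn}\}.$$
Then $n\chi^2\le2n\eta^2\gamma_0\le1/50$.

Let $\ell$ count $\mathsf C$ in the main group. Consider the event that $k\le\ell\le10k$ and the main group has no $\mathsf A$. A binomial law with integer mean $k$ has median $k$. With Markov's inequality, the event has probability at least $\frac12-\frac1{10}-\frac1{200}>0.35$.

Apply (6) to the complemented rewards $\mathbf 1-v$, which only changes the sign of $a$. Then $\alpha=1-(k/G)^{G-1}$ under both policies, and $\beta=1-(1-\gamma)^{G-1}\le2k/G$. Passing from $\gamma_0$ to $\gamma_1$ raises $\beta$ by $\gtrsim\eta k/G$. Lemma C gives $\Delta\gtrsim\eta$, so one risk is $\gtrsim\min\{1,G^2/(kn)\}$. The case $k=1$ is the bound in Theorem 3.

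It remains to bound the dispersion. In a group without $\mathsf A$, we have $G-T\le\ell$. Under both policies,
$$\mathbb E(G-T)^2\le\mathbb E\ell^2+G^3\gamma\le2Gk,\qquad k/2\le k\alpha\le\mathbb E(G-T)\le3k .$$
Thus $W\ge k/2$ and $D\le8G/k$. ∎

### C.2 Teacher Voting

The student answers $\mathsf A$ with probability $1/G$, and $\mathsf B$ otherwise. The main group has exactly one $\mathsf A$ with probability at least $1/e>0.35$.

The teacher answers $\mathsf A$ with probability $1/G$ and $\mathsf B$ with probability $\gamma$. It spreads the remaining mass uniformly over $L$ other answers. Take
$$\gamma_0=\tfrac12G^{-3/2},\qquad\gamma_1=(1+\eta)\gamma_0,\qquad\eta=\tfrac1{10}\min\{1,G^{3/4}/\sqrt n\}.$$
Then $n\chi^2\le1/100$ for every $L$. The targets converge as $L\to\infty$. It therefore suffices to separate them in the limit, where the other answers never repeat.

Let $\alpha$ and $\beta$ be the win probabilities of $\mathsf A$ and $\mathsf B$. For large $G$,
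$$\alpha\ge\Pr(N_{\mathsf A}=2,\,N_{\mathsf B}\le1)\ge\frac1{20},\qquad\beta\le\frac{(G\gamma)^2}2+\gamma\le\frac2G .$$
Replacing a non-repeating vote by $\mathsf B$ cannot help $\mathsf A$ or hurt $\mathsf B$. If the other $G-1$ votes contain one $\mathsf B$ and no $\mathsf A$, it raises the win probability of $\mathsf B$ from $1/G$ to 1. This configuration has probability $\asymp G\gamma$. Summing over the $G$ positions gives $d\beta/d\gamma\gtrsim G^2\gamma$.

So $\beta$ rises by $\gtrsim\eta/G$, while $\alpha$ does not rise. For $\ell=1$, $\Psi$ is increasing in $\alpha$. Lemma C with $k=1$ gives $\Delta\gtrsim\eta$, so one risk is $\gtrsim\min\{1,G^{3/2}/n\}$. ∎

### C.3 Standard Voting

Take two answers. The first has probability $\theta_0=1/2$ or $\theta_1=1/2+\eta$, where $\eta=1/(10\sqrt n)$. Then $n\chi^2=1/25$. Let $\alpha,\beta$ be the two reward probabilities. At $\theta_0$ they are equal, so $a=0$. On $[\theta_0,\theta_1]$, $\beta$ is nonincreasing and
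$$\frac{d\alpha}{d\theta}\ge\frac{G-1}2\Pr\big(\mathrm{Bin}(G-2,\theta)=\lfloor G/2\rfloor-1\big)\gtrsim\sqrt G .$$
The event $G/4\le\ell\le3G/4$ has probability at least $0.35$. On this event, (6) and $h\ge2/\sqrt G$ give $\Delta\gtrsim\eta\sqrt G$. So one risk is $\gtrsim G/n$. ∎

## Appendix D: Proofs for the Extended Analysis

### D.1 Proof of Theorem 4

**(i)** We may assume $s\le1$ and $n\ge2G$. Let $c_{ij}=\mathbb Eh(1+S_{-ij})$. By (2),
$$a_i=\frac1G\sum_{j\ne i}c_{ij}(p_i-p_j).$$
So $a=\mathcal L\,\Pi p$ for a graph Laplacian $\mathcal L$ whose eigenvalues on $\mathbf 1^\perp$ lie in $[\min c_{ij},\max c_{ij}]$.

Any two of the sums $S_{-ij}$ differ by at most 2, and $h(k)/h(k')\le\sqrt3$ whenever $|k-k'|\le2$. Hence $\max c_{ij}\le\sqrt3\min c_{ij}$. Compare $\mathcal L$ with multiplication by the midpoint of its eigenvalue interval. If $\Pi p\neq0$, the angle between $a$ and $\Pi p$ is at most
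$$\arcsin\frac{\sqrt3-1}{\sqrt3+1}<16^\circ .$$
The same holds for $\hat a$ and $\Pi\hat p$.

Suppose $\|a\|\ge s$ and $\langle\hat a,a\rangle\le0$. Then $\Pi\hat p$ is zero or makes an angle of at least $58^\circ$ with $\Pi p$. In both cases $\|\hat p-p\|\ge\|\Pi p\|/2$. By (3), $s\le\|a\|\lesssim\|\Pi p\|/\sqrt w$. Thus $\|\hat p-p\|^2/w\gtrsim s^2$. By (4), (5), and Markov's inequality, this happens on a good pool with probability $O(\rho/s^2)$. Bad pools have probability $O(\rho)$. ∎

**(ii)** A response with answer $\mathsf C$ receives 3 if its context has no $\mathsf C$, and 0 otherwise. Any other response receives 0 if its context contains $\mathsf A$, and 1 otherwise. Let $\pi_\lambda(\mathsf C)=1/G$ and $\pi_\lambda(\mathsf A)=\lambda/G^2$, with the remaining mass on $\mathsf B$.

With probability tending to $1/e$, the main group has one $\mathsf C$, say at index $j$, and $G-1$ copies of $\mathsf B$. By symmetry, $a$ is then a multiple of $f_j=\Pi e_j/\|\Pi e_j\|$. Under the ideal product law, $\Pr(v_j=3)\to1/e$. Independently, the number of zeros among the other rewards tends in law to $N\sim\mathrm{Poisson}(\lambda)$. By bounded convergence,
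$$\langle a,f_j\rangle\to\Gamma(\lambda)=\frac1e\,\mathbb E\frac2{\sqrt{4+N}}-\Big(1-\frac1e\Big)\mathbb E\frac1{\sqrt{1+N}} .$$
We have $\Gamma(0)=2/e-1<0$, while $\sqrt\lambda\,\Gamma(\lambda)\to3/e-1>0$ as $\lambda\to\infty$. Fix $\lambda$ with $\Gamma(\lambda)>0$, and put $s=\frac12\min\{|\Gamma(0)|,\Gamma(\lambda)\}$.

On this event and for large $G$, the targets under $\pi_0$ and $\pi_\lambda$ point in opposite directions and have norm at least $s$. No estimate has positive inner product with both. The two pool laws are within $n\lambda/G^2=o(1)$ in total variation. The two failure probabilities therefore sum to at least $1/e-o(1)$. ∎

### D.2 Proof of Proposition 5

Condition on the pool, and let $M=\binom{n-1}{G-1}$. The case $K=M$ is trivial, so let $K<M$. Order each response's sampled contexts at random as $H_j^1,\dots,H_j^K$, and put
$$X_k=a\big(R(Y_1,H_1^k),\dots,R(Y_G,H_G^k)\big).$$
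Then $\|X_k\|\le1$. Since $a$ is affine in each marginal, $\mathbb EX_k=\hat a$. For the same reason, $\hat a_K$ is the average of $K^{-1}\sum_kX_k$ over the orderings.

Expand $X_k$ into orthogonal Hoeffding components in its $G$ independent contexts. For $k\ne l$, a component involving $r\ge1$ coordinates has correlation $(-1/(M-1))^r\le(M-1)^{-2}$ between $X_k$ and $X_l$. Distinct components are uncorrelated. By Jensen's inequality,
$$\mathbb E\big[\|\hat a_K-\hat a\|^2\mid\text{pool}\big]\le\frac1K+\frac1{(M-1)^2}\le\frac2K .$$
Since $\hat a_K-\hat a$ is conditionally centered, this term adds to the risk of $\hat a$ with no cross term. ∎
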